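# CONTINUITY AND UNIVERSALITY OF THE LIMIT RETRACTION FOR EQUILIBRIUM PROBLEMS WITH NONLINEAR OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two iterations of Dhompongsa, Takahashi and Yingtaweesittikul converge weakly to a common solution of an equilibrium problem, a monotone $k$-Lipschitz variational inequality and a fixed point problem for a nonspreading mapping $S$. We ask which mappings can occur as the dependence of the limit on the starting point. If $S$ is continuous, we show that this dependence is continuous in norm. Conversely, let $S$ be the identity and let the parameters be constant, with step size $\lambda<1/k$. Then every continuous self-mapping of the ball of radius $10^{-10}\lambda k$ in $\mathbb R^d$ is, up to fixed isometries, a restriction of the limit mapping of a problem in $\mathbb R^{3d+2}$, with starting points within $\sqrt2$ of the solution set. The order $\lambda k$ of the radius is optimal as $\lambda k\to0$. In particular, a segment of starting points in $\mathbb R^8$ can be sent onto a disc of solutions.

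**Key Words and Phrases:** Nonspreading mappings, equilibrium problems, extragradient method, retractions, dependence on the starting point.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $f:C\times C\to\mathbb R$, $A:C\to H$ and $S:C\to C$, put
$$EP(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
and write $F(S)$ for the fixed point set of $S$. We take $A$ to be monotone and $k$-Lipschitz, and $S$ to be *nonspreading* [8], which means that
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|Sy-x\|^2\qquad(x,y\in C).$$
Let $T_r$ be the resolvent of $f$, and let
$$E_\lambda u=P_C\big(u-\lambda AP_C(u-\lambda Au)\big)$$
be Korpelevich's extragradient step [9]. Following Nadezhkina and Takahashi [12], Dhompongsa, Takahashi and Yingtaweesittikul [4] studied the iterations
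$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)E_{\lambda_n}T_{r_n}x_n,\tag{1.1}$$
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SE_{\lambda_n}T_{r_n}x_n.\tag{1.2}$$
They proved that each converges weakly to a point of $\Omega=F(S)\cap VI(C,A)\cap EP(f)$ when $\Omega\neq\emptyset$. Denote by $Rx$ the limit obtained from $x_1=x$. Then $R$ is a retraction of $C$ onto $\Omega$, and it is natural to ask *which mappings arise in this way.*

If $A=0$ and $S$ is nonexpansive, then every step is nonexpansive, and so is $R$. This argument does not extend, since Gorbunov, Loizou and Gidel [6] showed that $E_\lambda$ need not be nonexpansive. Zhang, Yang, Karbasi and He [14] bounded the deviation between two finite runs of the extragradient method from nearby points. As the number of steps grows, their bounds reduce to the diameter of the domain. For Nesterov's method, Attia and Koren [1] proved that such deviations can grow exponentially. These results concern finitely many steps and do not determine the regularity of the limit.

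We prove that $R$ is continuous in norm when $S$ is continuous, although the iterates are only known to converge weakly (Theorem 3.1). Our main result is a converse (Theorem 3.2). For $S=I$, any constant parameters and one fixed bifunction, a suitable $A$ makes $R$ coincide, on a small ball of starting points, with any prescribed uniformly continuous mapping into a small ball of solutions. Here all steps of the iteration have one common Lipschitz constant, and finite-dimensional mappings are realized in finite dimension. Finally, if $S$ may be discontinuous, then arbitrary mappings between suitable balls occur (Theorem 3.3).

## 2. Preliminaries

The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\,P_Cx-y\rangle\ge0\qquad(x\in H,\ y\in C).\tag{2.1}$$
By expanding the squares (see [7]), $S$ is nonspreading if and only if
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\langle x-Sx,\,y-Sy\rangle\qquad(x,y\in C).\tag{2.2}$$
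We write $B_\varepsilon$ for the closed ball of radius $\varepsilon$ about $0$ in a real Hilbert space $V$, and $t_+=\max\{t,0\}$. For a quantity $z$ and its primed counterpart $z'$, we write $\Delta z=z-z'$.

Bifunctions are required to satisfy the usual conditions, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

We call the parameters *admissible* if
$$\inf_n\lambda_n>0,\qquad \sigma:=k\sup_n\lambda_n<1,\qquad 0<\inf_n\alpha_n\le\sup_n\alpha_n<1,\qquad\inf_nr_n>0.$$

**Lemma 2.1.** [3] *Let $f$ satisfy* (A1)–(A4) *and let $r>0$. For each $x\in H$, exactly one $u=T_rx\in C$ satisfies $f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Moreover, $F(T_r)=EP(f)$ and*
$$\|T_rx-T_rx'\|^2\le\|x-x'\|^2-\|(x-T_rx)-(x'-T_rx')\|^2 .$$

**Lemma 2.2.** [4, Theorems 3.1 and 3.2] *Let $f$ satisfy* (A1)–(A4)*, let $A$ be monotone and $k$-Lipschitz, let $S$ be nonspreading, and let $\Omega\ne\emptyset$. For admissible parameters and any $x_1\in C$, each of* (1.1) *and* (1.2) *converges weakly to a point of $\Omega$.*

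**Lemma 2.3.** (Kirszbraun–Valentine [13]) *An $L$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.*

The next lemma is standard; compare [2, Chapter 2].

**Lemma 2.4.** *Every uniformly continuous $g:B_\varepsilon\to B_\varepsilon$ can be written as $g=\sum_{j\ge2}g_j$, where each $g_j:B_\varepsilon\to V$ is Lipschitz and $\sup\|g_j\|\le65\,\varepsilon\,8^{-j}$.*

**Proof.** Given $\tau>0$, choose $\delta>0$ such that $\|gx-gx'\|\le\tau$ whenever $\|x-x'\|\le\delta$. Subdividing segments shows that $g$ is $(2\tau/\delta)$-Lipschitz on a maximal $\delta$-separated subset of $B_\varepsilon$. An extension of this restriction by Lemma 2.3 is within $3\tau$ of $g$. Hence there are Lipschitz mappings $\tilde g_j$, $j\ge2$, within $\varepsilon8^{-j}$ of $g$. Put $\tilde g_1=0$ and $g_j=\tilde g_j-\tilde g_{j-1}$. $\square$

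The following is a two-point form of the estimates by which Monteiro and Svaiter [11] identify $E_\lambda$ as an inexact proximal step.

**Lemma 2.5.** *Let $A$ be monotone and $k$-Lipschitz, and let $0<\lambda k\le\sigma<1$. For $u\in C$, put $y=P_C(u-\lambda Au)$, $v=E_\lambda u$, $p=u-y$ and $e=y-v$. Use primes for a second point $u'\in C$. Then $\|e\|\le\sigma\|p\|$ and*
$$\|\Delta v\|^2\le\|\Delta u\|^2-\|\Delta p\|^2+\sigma^2(\|p\|^2+\|p'\|^2)-2\langle e,e'\rangle.\tag{2.3}$$
*Consequently,*
$$\|\Delta v\|^2\le\|\Delta u\|^2-(1-\sigma^2)(\|p\|^2+\|p'\|^2)+4\|p\|\|p'\|,\tag{2.4}$$
$$\|\Delta v\|^2\le\|\Delta u\|^2+2\sigma^2(\|p\|^2+\|p'\|^2).\tag{2.5}$$

**Proof.** We have $\|e\|\le\lambda\|Au-Ay\|\le\sigma\|p\|$. Put $z=p+e-\lambda Ay$. By (2.1), $\langle z,v-y'\rangle\ge0$ and $\langle p-\lambda Au,e\rangle\ge0$. Therefore
$$\langle z,y-y'\rangle\ge\langle z,e\rangle\ge\|e\|^2+\lambda\langle Au-Ay,e\rangle\ge\tfrac12\|e\|^2-\tfrac12\sigma^2\|p\|^2 .$$
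Adding the primed inequality and using $\langle Ay-Ay',y-y'\rangle\ge0$, we get
$$2\langle\Delta p+\Delta e,\Delta y\rangle\ge\|e\|^2+\|e'\|^2-\sigma^2(\|p\|^2+\|p'\|^2).$$
Since $v=y-e$ and $u=y+p$,
$$\|\Delta v\|^2-\|\Delta u\|^2=\|\Delta e\|^2-\|\Delta p\|^2-2\langle\Delta p+\Delta e,\Delta y\rangle .$$
This gives (2.3). The other two inequalities follow from $|\langle e,e'\rangle|\le\sigma^2\|p\|\|p'\|$. $\square$

## 3. Main results

We begin with the restrictions that $R$ has to obey.

**Theorem 3.1.** *Under the hypotheses of Lemma 2.2, let $\{x_n\}$ and $\{x_n'\}$ be generated from $x$ and $x'$ by the same iteration,* (1.1) *or* (1.2)*, with the same parameters.*

(i) *If $S$ is continuous, then for each $x\in C$ we have $\sup_n\|x_n-x_n'\|\to0$ as $x'\to x$. In particular, $R$ is continuous in norm.*

(ii) *If $S$ is also nonexpansive, then*
$$\|Rx-Rx'\|^2\le\|x-x'\|^2+\frac{2\sigma^2}{1-\sigma^2}\big(\operatorname{dist}(x,\Omega)^2+\operatorname{dist}(x',\Omega)^2\big).$$

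**Proof.** Put $u_n=T_{r_n}x_n$, and let $y_n,v_n,p_n$ be given by Lemma 2.5. Put $\ell_n=Sx_n-v_n$ for (1.1) and $\ell_n=x_n-Sv_n$ for (1.2), and define $\rho_n\ge0$ by
$$\rho_n^2=\|x_n-u_n\|^2+\|p_n\|^2+\|\ell_n\|^2 .$$
The mapping $S$ is evaluated at $x_n$ in (1.1) and at $v_n$ in (1.2). In both cases it moves that point by at most $\|x_n-u_n\|+2\|p_n\|+\|\ell_n\|\le\sqrt6\,\rho_n$. Apply (2.2) and the identity
$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2 .$$
For both iterations, this gives
$$\|\Delta x_{n+1}\|^2\le\alpha_n\|\Delta x_n\|^2+(1-\alpha_n)\|\Delta v_n\|^2-\alpha_n(1-\alpha_n)\|\Delta\ell_n\|^2+12\rho_n\rho_n'.$$
We bound $\|\Delta v_n\|^2$ by (2.4) and Lemma 2.1, and expand $\|\Delta\ell_n\|^2$ and $\|\Delta(x_n-u_n)\|^2$. The new cross terms are at most $4\rho_n\rho_n'$ in total. With $\theta=(1-\sigma^2)\inf_n\alpha_n(1-\alpha_n)>0$, we obtain
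$$\|\Delta x_{n+1}\|^2\le\|\Delta x_n\|^2-\theta(\rho_n^2+\rho_n'^2)+16\rho_n\rho_n'.\tag{3.1}$$
If $x'\in\Omega$, then $x_n'=x'$ and $\rho_n'=0$. Hence (3.1) shows that $\sum_n\rho_n^2<\infty$. For arbitrary $x'$, we have $16\rho_n\rho_n'-\theta\rho_n'^2\le64\rho_n^2/\theta$, and so
$$\sup_{n\ge m}\|\Delta x_n\|^2\le\|\Delta x_m\|^2+\frac{64}\theta\sum_{j\ge m}\rho_j^2 .$$
The last sum does not depend on $x'$ and tends to $0$ as $m\to\infty$. If $S$ is continuous, then $x_1',\dots,x_m'$ depend continuously on $x'$. This proves the first assertion of (i). The second follows from $\|Rx-Rx'\|\le\liminf_n\|\Delta x_n\|$.

If $S$ is nonexpansive, then
$$\|\Delta x_{n+1}\|^2\le\alpha_n\|\Delta x_n\|^2+(1-\alpha_n)\|\Delta v_n\|^2 .$$
Taking $x'\in\Omega$ and using (2.4), we get
$$(1-\sigma^2)\sum_n(1-\alpha_n)\|p_n\|^2\le\operatorname{dist}(x,\Omega)^2 .$$
For arbitrary $x'$, we use (2.5) instead and sum over $n$. This proves (ii). $\square$

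We now turn to the converse. When $S=I$, the iterations (1.1) and (1.2) coincide.

**Theorem 3.2.** *Let $V$ be a real Hilbert space and $H=\mathbb R^2\times V^3$. Let $\alpha\in(0,1)$ and $r,\lambda,k>0$ with $\sigma=\lambda k<1$, and put $\varepsilon=10^{-10}\sigma$. There are a closed convex set $C\subset H$, a bifunction $f$ satisfying* (A1)–(A4)*, and affine isometries $\iota,\jmath:B_\varepsilon\to C$ with the following property.*

*For every uniformly continuous $g:B_\varepsilon\to B_\varepsilon$, there is a monotone $k$-Lipschitz mapping $A:C\to H$ such that, for $S=I$ and $(\alpha_n,\lambda_n,r_n)\equiv(\alpha,\lambda,r)$, the set $\Omega$ is nonempty and*
$$\operatorname{dist}(\iota x,\Omega)\le\sqrt2,\qquad R(\iota x)=\jmath(g(x))\qquad(x\in B_\varepsilon).$$
*The iteration started at $\iota x$ converges in norm.*

The construction uses four coordinates $(a,t,w,s)$.

- The coordinate $a$ is a clock which runs down very slowly, as alternating projections may do [5].
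- The coordinate $t$ lets $A$ distinguish the two points at which an extragradient step evaluates it.
- On $w$, the extragradient step can therefore expand, and it exactly undoes the resolvent. Weak forces on $w$ then accumulate instead of being damped.
- The coordinate $s$ records a weighted sum of the imaginary parts of $w$, and this sum is $g(x)$.

The use of Lemma 2.3 to build monotone operators goes back to Minty [10].

**Proof.** *Step 1. The set $C$ and the bifunction.* Let $W=V\oplus iV$ be the complexification of $V$, regarded as a real Hilbert space. For $c\in\mathbb C$ and $w\in W$, we have $\|cw\|=|c|\|w\|$ and $\langle cw,w\rangle=(\operatorname{Re}c)\|w\|^2$. Identify $H$ with $\mathbb R\times\mathbb R\times W\times V$. Put
$$\beta=1-\alpha,\qquad b=\frac\sigma{10},\qquad\gamma=\frac b{16},\qquad\eta=\frac b{100},\qquad\kappa=32\eta^2,$$
$$M=\frac{b^2}{16}+\frac{ib}4,\qquad M_0=M+b-\frac{ib}2,\qquad\nu=-M(1-M_0),\qquad\zeta=\frac{1-M_0}{1+\nu}.$$
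Then $\operatorname{Re}\nu=\frac{b^2}{16}\big(\frac{b^2}{16}+b\big)>0$. Since $b<1/10$, we have $0.89\le|1-M_0|\le1$ and $1\le|1+\nu|\le1.03$. Hence $\frac12\le|\zeta|\le1$. Define
$$C=[0,1]\times[0,b]\times W\times B_\gamma,\qquad\iota x=(1,0,x,0),\qquad\jmath x=(0,0,0,x).$$
For $X=(a,t,w,s)$ and $X'=(a',t',w',s')$ in $C$, put
$$f(X,X')=\frac1r\big(t'-t+\langle\nu w,w'-w\rangle\big).$$
Condition (A2) follows from $\operatorname{Re}\nu>0$, and (A1), (A3) and (A4) are clear. Moreover,
$$T_r(a,t,w,s)=\Big(a,\,0,\,\frac w{1+\nu},\,s\Big)\quad\text{on }C,\tag{3.2}$$
because for this point the inequality of Lemma 2.1, tested at $X'$, reads $(1-t)t'/r\ge0$.

*Step 2. The clock.* Write $g=\sum_{j\ge2}g_j$ as in Lemma 2.4. Put $\eta_1=\eta$, and choose $0<\eta_{j+1}\le\eta_j/2$ so small that
$$\sum_{j\ge2}2^{24}\,4^j\,\eta_j^2\operatorname{Lip}(g_j)\le\gamma\kappa.\tag{3.3}$$
For $a\in[0,1]$, define
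$$\psi(a)=\sum_{j\ge1}\eta_j(a-2^{-j})_+^2 .$$
This function is convex and $C^1$, with $\psi(0)=0$ and $\psi'>0$ on $(0,1]$. It is twice differentiable on $(0,1]$ except at the points $2^{-j}$, and
$$\psi\le2\eta,\qquad\psi'\le4\eta,\qquad\psi''\le4\eta,\qquad\psi(a)\le a\psi'(a).$$
On $[0,2^{1-j}]$ only the terms of index at least $j$ are present, so
$$\psi'(a)\le4\eta_ja\qquad(0\le a\le2^{1-j}).\tag{3.4}$$
Put $a^+=a-\beta\psi(a)\psi'(a)$. Then
$$(1-16\eta^2)a\le a-\psi(a)\psi'(a)\le a^+\le a,\qquad0\le\psi'(a)-\psi'(a^+)\le8\beta\eta^2\psi'(a).\tag{3.5}$$
Let $a_1=1$, $a_{n+1}=a_n^+$, $q_n=\psi(a_n)$ and $Q_j=\psi(2^{1-j})$. Then $a_n\downarrow0$ and $4\varepsilon\le\eta/4\le q_1\le2\eta$.

Define $N:[0,q_1]\to[0,q_1]$ by $N(\psi(a))=\psi(a^+)$, so that $q_{n+1}=N(q_n)$. The function $N$ is continuous, and it is piecewise $C^1$ on compact subintervals of $(0,q_1]$. At $q=\psi(a)$,
$$1-N'(q)=\frac{\psi'(a)-\psi'(a^+)}{\psi'(a)}+\beta\,\frac{\psi'(a^+)}{\psi'(a)}\big(\psi'(a)^2+\psi(a)\psi''(a)\big).$$
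It follows that
$$0\le1-N'\le\beta\kappa,\qquad0\le q-N(q)\le\beta\kappa q\le q/2 .\tag{3.6}$$
By convexity, $q-N(q)\le\beta\psi'(a)^2q$. If $N(q)<Q_j$, then $a^+<2^{1-j}$, and (3.4) and (3.5) give $\psi'(a)\le2\psi'(a^+)\le8\eta_j$. Thus
$$q-N(q)\le64\beta\eta_j^2\,q\qquad\text{whenever }N(q)<Q_j.\tag{3.7}$$

Next, consider the weights
$$\pi_n=\beta q_n^2\prod_{m>n}(1-\beta q_m^2),\qquad c_j=\sum_{n\ge1}\pi_n\Big(1-\frac{q_n}{Q_j}\Big)_+^2\quad(j\ge2).$$
We have
$$\beta q_n^2=\frac{\psi(a_n)}{\psi'(a_n)}(a_n-a_{n+1})\le a_n-a_{n+1}.$$
Hence $\sum_n\beta q_n^2\le1$. As each term is at most $1/2$, we get $\pi_n\ge e^{-2}\beta q_n^2\ge2^{-3}\beta q_n^2$.

Let $I_j=[\frac542^{-j},\frac742^{-j}]$. On $I_j$ we have $\psi\ge\eta_j4^{-j}/16$ and, by (3.4), $\psi'\le8\eta_j2^{-j}$. So $\psi/\psi'\ge2^{-j-7}$ there. Convexity also gives $\psi\le\frac78Q_j$ on $I_j$. By (3.5), the first $a_n$ not exceeding $\frac742^{-j}$ is at least $\frac322^{-j}$. Therefore the sum of $a_n-a_{n+1}$ over all $n$ with $a_n\in I_j$ is at least $2^{-j-2}$. Altogether,
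$$c_j\ge2^{-3}\cdot2^{-6}\cdot2^{-j-7}\cdot2^{-j-2}=2^{-18}\,4^{-j}.$$
Put $h_j=g_j/(\gamma c_j)$. By Lemma 2.4, the value of $\varepsilon$, and (3.3),
$$\sum_{j\ge2}\sup\|h_j\|\le\frac{65\cdot2^{17}\varepsilon}\gamma\le\frac14,\qquad64\sum_{j\ge2}\eta_j^2\operatorname{Lip}(h_j)\le\kappa.\tag{3.8}$$

*Step 3. The path of the coordinate $w$.* Put $Z_j(q)=q(1-q/Q_j)_+^2$ for $q\ge0$. Then $|Z_j'|\le1$, and $Z_j'$ is $(4/Q_j)$-Lipschitz. For $0\le q\le q_1$ and $x\in B_\varepsilon$, define
$$\Gamma(q,x)=\frac q{q_1}\,x+i\sum_{j\ge2}Z_j(q)h_j(x),\qquad\Psi(q,x)=\frac{\Gamma(q,x)-\Gamma(N(q),x)}\beta .$$
Then $\Gamma(q_1,x)=x$, $\|\Gamma(q,x)\|\le q/2$ and $\Psi(0,x)=0$.

The function $Z_j(q)-Z_j(N(q))$ vanishes unless $N(q)<Q_j$, and in that case $q\le2Q_j$. By (3.6), its derivative satisfies
$$\big|Z_j'(q)-Z_j'(N(q))+Z_j'(N(q))(1-N'(q))\big|\le8\beta\kappa+\beta\kappa .$$
Together with (3.6), (3.8) and $\|x\|\le q_1/4$, this gives
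$$\|\Psi(q,x)-\Psi(q',x)\|\le3\kappa|q-q'|.\tag{3.9}$$
By (3.7), we also have $|Z_j(q)-Z_j(N(q))|\le64\beta\eta_j^2q$ for all $q$. Hence (3.6), (3.8) and $q_1\le1$ yield
$$\|\Psi(q,x)-\Psi(q,x')\|\le2\kappa\,\frac q{q_1}\|x-x'\| .$$
Write $\Delta\Gamma=\Gamma(q,x)-\Gamma(q',x')$. Taking real parts, we see that
$$\frac q{q_1}\|x-x'\|\le\|\Delta\Gamma\|+\tfrac14|\Delta q|\le2\|\zeta\Delta\Gamma\|+\tfrac14|\Delta q| .$$
Therefore
$$\|\Psi(q,x)-\Psi(q',x')\|\le\tfrac72\kappa|\Delta q|+4\kappa\|\zeta\Delta\Gamma\|\le6\kappa\big(|\Delta q|^2+\|\zeta\Delta\Gamma\|^2\big)^{1/2}.$$
Also, $\|\Psi(q,x)\|\le3\kappa q$ by (3.9). So Lemma 2.3 provides a $6\kappa$-Lipschitz mapping $\Phi:\mathbb R\times W\to W$ with
$$\Phi(0,w)=0\quad(w\in W),\qquad\Phi\big(q,\zeta\Gamma(q,x)\big)=\Psi(q,x).\tag{3.10}$$

*Step 4. The mapping $A$.* If $\|w\|\le t/2$ and $w'\in W$, then
$$\|w-\tfrac i2w'\|^2-\|w-w'\|^2=\langle w,(2-i)w'\rangle-\tfrac34\|w'\|^2\le\tfrac53\|w\|^2\le t^2 .$$
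By Lemma 2.3, there is thus a nonexpansive mapping $U:\mathbb R\times W\to W$ with
$$U(0,w)=-\tfrac i2w\quad(w\in W),\qquad U(t,w)=-w\quad(\|w\|\le t/2).\tag{3.11}$$
For $t\ge0$, let $\Lambda(t,w)$ be the projection of $\operatorname{Im}(\zeta^{-1}w)\in V$ onto $B_t$. Then $\|\Lambda\|\le t$ and $\|\Delta\Lambda\|\le|\Delta t|+2\|\Delta w\|$.

Define $A=G/\lambda$, where $G=(G_1,G_2,G_3,G_4):C\to H$ is given by
$$\begin{aligned}G_1&=t\psi'(a),&G_3&=Mw+b\big(w+U(t,w)\big)+\Phi(t,w),\\ G_2&=bt-\psi(a),&G_4&=t^2s-\gamma t\Lambda(t,w).\end{aligned}$$

We show that $G$ is monotone. Let $X,X'\in C$ with $t\ge t'$, and put $D^2=|\Delta t|^2+\|\Delta w\|^2$. The terms containing $\psi$ contribute
$$t\big[\psi(a')-\psi(a)-\psi'(a)(a'-a)\big]+t'\big[\psi(a)-\psi(a')-\psi'(a')(a-a')\big]\ge0$$
to $\langle\Delta G,\Delta X\rangle$. Since $\|\Delta U\|\le D$, the terms $bt$, $b(w+U)$ and $Mw$ contribute at least
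$$b|\Delta t|^2+\frac b2\big(\|\Delta w\|^2-\|\Delta U\|^2\big)+\frac{b^2}{16}\|\Delta w\|^2\ge\frac b2|\Delta t|^2+\frac{b^2}{16}\|\Delta w\|^2\ge\frac{b^2}{16}D^2 .$$
The term $\Phi$ contributes at least $-6\kappa D^2$. Finally,
$$\Delta G_4-t^2\Delta s=(t^2-t'^2)s'-\gamma t\,\Delta\Lambda-\gamma(t-t')\Lambda(t',w').$$
The norm of this vector is at most $\gamma t(4|\Delta t|+2\|\Delta w\|)\le\sqrt{20}\,\gamma tD$. Hence
$$\langle\Delta G_4,\Delta s\rangle\ge t^2\|\Delta s\|^2-\sqrt{20}\,\gamma tD\|\Delta s\|\ge-5\gamma^2D^2 .$$
Since $6\kappa+5\gamma^2<0.04\,b^2<b^2/16$, the mapping $G$ is monotone.

The five parts $(t\psi'(a),-\psi(a))$, $b(t,w+U)$, $Mw$, $\Phi$ and $G_4$ have Lipschitz constants at most
$$12\eta,\qquad 2b,\qquad |M|,\qquad 6\kappa,\qquad b^2+\sqrt{20}\,\gamma b,$$
respectively. Their sum is at most $6b\le\sigma$. So $A$ is monotone and $k$-Lipschitz.

By (3.2), $EP(f)$ consists of the points $(a,0,0,s)$ of $C$. At such a point, $G=(0,-\psi(a),0,0)$, so the point belongs to $VI(C,A)$ exactly when $a=0$. Thus $\Omega=\{(0,0,0,s):s\in B_\gamma\}$, and $\operatorname{dist}(\iota x,\Omega)\le\sqrt2$.

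*Step 5. The iterates.* Let $X_1=\iota x$ and $X_{n+1}=X_n+\beta(E_\lambda T_rX_n-X_n)$. We show by induction that
$$X_n=(a_n,t_n,w_n,s_n),\qquad w_n=\Gamma(q_n,x),$$
with $a_n$ as in Step 2. This is true for $n=1$. Assume it for $n$, and put $u_n=T_rX_n$. By (3.2), (3.10) and (3.11),
$$u_n=\Big(a_n,0,\frac{w_n}{1+\nu},s_n\Big),\qquad Gu_n=\Big(0,-q_n,\frac{M_0w_n}{1+\nu},0\Big).$$
Hence $y_n=u_n-Gu_n=(a_n,q_n,\zeta w_n,s_n)$ lies in $C$. Since $\|\zeta w_n\|\le\|w_n\|\le q_n/2$, we have
$$Gy_n=\big(q_n\psi'(a_n),\ (b-1)q_n,\ M\zeta w_n+\Psi(q_n,x),\ q_n^2s_n-\gamma q_n\operatorname{Im}w_n\big).$$
The definitions of $\nu$ and $\zeta$ give $\frac1{1+\nu}-M\zeta=1$. Therefore
$$u_n-Gy_n=\big(a_n-q_n\psi'(a_n),\ (1-b)q_n,\ w_n-\Psi(q_n,x),\ (1-q_n^2)s_n+\gamma q_n\operatorname{Im}w_n\big).$$
This point lies in $C$, by (3.5) and $\|w_n\|\le q_n/2$. So it equals $E_\lambda u_n$. The first coordinate of $X_{n+1}$ is then $a_n^+=a_{n+1}$, and the third is
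$$w_n-\beta\Psi(q_n,x)=\Gamma(q_{n+1},x).$$
This completes the induction. The other two coordinates satisfy
$$t_{n+1}=\alpha t_n+\beta(1-b)q_n,$$
$$s_{n+1}=(1-\beta q_n^2)s_n+\beta q_n^2\,\gamma\sum_{j\ge2}\Big(1-\frac{q_n}{Q_j}\Big)_+^2h_j(x).$$
Thus $a_n$, $t_n$ and $w_n$ tend to $0$. Since $s_1=0$ and all the series converge absolutely,
$$\lim_{n\to\infty}s_n=\gamma\sum_{n\ge1}\pi_n\sum_{j\ge2}\Big(1-\frac{q_n}{Q_j}\Big)_+^2h_j(x)=\gamma\sum_{j\ge2}c_jh_j(x)=g(x).$$
Hence $X_n\to\jmath(g(x))$ in norm. $\square$

The next result is much simpler, because $S$ is not required to be Lipschitz. It shows that the continuity of $S$ cannot be dropped from Theorem 3.1(i).

**Theorem 3.3.** *Let $V$ be a real Hilbert space, let $H=\mathbb R\times V\times V$, and let*
$$C=\{(a,w,s):\|w\|\le a\le1,\ \|s\|\le\tfrac13\}.$$
*Take $A=0$, $f=0$, any admissible parameters, and either* (1.1) *or* (1.2)*. For every mapping $g:B_1\to B_{1/9}$, there is a nonspreading mapping $S:C\to C$ with fixed points such that $R(1,x,0)=(0,0,g(x))$ for all $x\in B_1$. If $g$ is continuous, so is $S$.*

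**Proof.** The iteration is $X_{n+1}=(1-\beta_n)X_n+\beta_nSX_n$, with $\beta_n=\alpha_n$ for (1.1) and $\beta_n=1-\alpha_n$ for (1.2). Put $a_n=\prod_{m<n}(1-\beta_m)$. Then
$$\sum_n\beta_na_n^2=\sum_na_n(a_n-a_{n+1})\ge\tfrac12,$$
and so $\pi:=1-\prod_n(1-\beta_na_n^2)\ge1-e^{-1/2}>\frac13$. Define $S(a,w,s)=(0,0,\tilde s)$, where
$$\tilde s=(1-a^2)s+a^2g(w/a)/\pi\quad(a>0),\qquad\tilde s=s\quad(a=0).$$
Then $S$ maps $C$ into $C$, fixes the points with $a=0$, and is continuous if $g$ is.

For $X,X'\in C$, put $z=\tilde s-\tilde s'$, $\delta=\tilde s-s$ and $\delta'=\tilde s'-s'$. We have $\|z\|\le\frac23$, $\|\delta\|\le\frac23a^2$ and $\|\delta'\|\le\frac23a'^2$. Hence
$$\|SX-X'\|^2+\|SX'-X\|^2\ge a^2+a'^2+\|z+\delta'\|^2+\|z-\delta\|^2\ge2\|z\|^2+\tfrac19(a^2+a'^2).$$
So $S$ is nonspreading. Starting from $(1,x,0)$, we get $X_n=(a_n,a_nx,s_n)$ with
$$g(x)/\pi-s_{n+1}=(1-\beta_na_n^2)\big(g(x)/\pi-s_n\big).$$
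Therefore $X_n\to(0,0,g(x))$. $\square$

## 4. Applications

In finite dimension, Theorems 3.1 and 3.2 combine into a characterization.

**Corollary 4.1.** *Let $V=\mathbb R^d$, and take the constant parameters, $C\subset\mathbb R^{3d+2}$, $f$, $\iota$ and $\jmath$ of Theorem 3.2. For a mapping $g:B_\varepsilon\to B_\varepsilon$, the following are equivalent:*

(i) *$g$ is continuous;*

(ii) *$R\circ\iota=\jmath\circ g$ for $S=I$ and some monotone $k$-Lipschitz $A$ with $\Omega\neq\emptyset$;*

(iii) *$R\circ\iota=\jmath\circ g$, in* (1.1) *or* (1.2)*, for some continuous nonspreading $S$ and some monotone $k$-Lipschitz $A$ with $\Omega\neq\emptyset$.*

**Proof.** Since $B_\varepsilon$ is compact, (i) implies (ii) by Theorem 3.2. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.1. $\square$

**Corollary 4.2.** *Let $S=I$, and fix any constant admissible parameters.*

(i) *There is a problem in $\mathbb R^8$ for which $R$ maps a segment onto a two-dimensional disc.*

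(ii) *Let $\omega:[0,1]\to[0,\infty)$ be continuous with $\omega(0)=0$. There are a problem in $\mathbb R^5$, a point $X\in C$ and a unit vector $Y$ such that $\|R(X+\delta Y)-RX\|=\omega(\delta)$ for all sufficiently small $\delta>0$.*

**Proof.** Apply Theorem 3.2. For (i), take $V=\mathbb R^2$, and let $g$ be the first coordinate followed by a Peano curve onto $B_\varepsilon$. For (ii), take $V=\mathbb R$ and $g(x)=\min\{\varepsilon,\omega(|x|)\}$. $\square$

We have not optimized the constant $10^{-10}$, but the factor $\sigma$ in the radius is necessary.

**Corollary 4.3.** *Let $V\ne\{0\}$. Suppose that, for some radius $\varepsilon>0$, every Lipschitz $g:B_\varepsilon\to B_\varepsilon$ can be written as $R\circ\iota=\jmath\circ g$. Here $\iota$ and $\jmath$ are isometries, $\operatorname{dist}(\iota x,\Omega)\le\sqrt2$ on $B_\varepsilon$, and $R$ comes from a problem as in Theorem 3.1(ii) with the given value of $\sigma$. Then*
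$$\varepsilon\le\frac{\sqrt2\,\sigma}{\sqrt{1-\sigma^2}}.$$

**Proof.** Given $x\ne x'$ in $B_\varepsilon$, choose a Lipschitz $g$ that sends them to antipodal points of the boundary of $B_\varepsilon$. Theorem 3.1(ii) gives $4\varepsilon^2\le\|x-x'\|^2+8\sigma^2/(1-\sigma^2)$. Now let $x'\to x$. $\square$

For $A=0$, iteration (1.2) becomes that of [4, Corollary 4.4]. Its limit retraction is nonexpansive if $S$ is. Any larger Lipschitz constant for $S$ already permits the behaviour of Theorem 3.2.

**Corollary 4.4.** *Let $L>1$, $\alpha\in(0,1)$ and $r>0$. Choose $\sigma\in(0,\frac13]$ with $1+\sigma+\sigma^2\le L$, and take $\varepsilon,C,f,\iota,\jmath$ from Theorem 3.2. For every uniformly continuous $g:B_\varepsilon\to B_\varepsilon$, there is an $L$-Lipschitz nonspreading mapping $S:C\to C$, with $F(S)\cap EP(f)\ne\emptyset$, such that*
$$X_1=\iota x,\qquad X_{n+1}=\alpha X_n+(1-\alpha)ST_rX_n$$
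*converges in norm to $\jmath(g(x))$ for every $x\in B_\varepsilon$.*

**Proof.** Let $S=E_\lambda$ be the extragradient step of the mapping $A$ given by Theorem 3.2. It fixes $\jmath(0)\in EP(f)$ and is $(1+\sigma+\sigma^2)$-Lipschitz, and the iteration is the one in that theorem. In the notation of Lemma 2.5, $u-Su=p+e$. By (2.3),
$$\begin{aligned}&\|\Delta u\|^2+2\langle p+e,p'+e'\rangle-\|Su-Su'\|^2\\ &\qquad\ge(1-\sigma^2)(\|p\|^2+\|p'\|^2)+2\langle p,e'\rangle+2\langle e,p'\rangle+4\langle e,e'\rangle\\ &\qquad\ge2(1-3\sigma)(1+\sigma)\|p\|\|p'\|\ge0 .\end{aligned}$$
So $S$ is nonspreading by (2.2). $\square$

**Remark 4.5.** Theorem 3.2 uses constant parameters and a nonzero bifunction. When $V$ is infinite-dimensional, it also requires $g$ to be uniformly continuous. In that case Theorem 3.3 realizes every continuous $g:B_1\to B_{1/9}$ by a continuous $S$. We have not decided whether a Lipschitz $S$ always suffices.
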